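# FINITE HORIZON APPROXIMATES THAT CONVERGE UNIFORMLY IN THE DISCOUNT FACTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flåm and Wets bracket the value of a discounted infinite horizon problem between the values of two finite horizon problems. We ask whether the horizon needed for a given absolute accuracy must grow as the discount factor tends to 1. Consider a stationary convex cost with bounded domain, under controllability assumptions. The bracket closes uniformly in the discount factor, for all admissible initial states and all added linear adjustment costs, if and only if the undiscounted Euler–Lagrange inclusion has no resonant oscillation. In dimension $n$ there are at most $n$ resonances, and there are none for strictly convex or separable costs. When resonances are present, finitely many trigonometrically weighted tail averages give any prescribed accuracy with a problem size independent of the discount factor. For unbounded domains the convergence results hold for discount factors near 1, under a growth condition of Grinold's type. For smooth convex costs with unrestricted transitions in a compact convex set, we obtain a dimension-free error bound that is sharp up to a constant factor.

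## 1. INTRODUCTION

Stationary models of capital accumulation and resource use lead to the problem $P$:

$$\text{find } x=(x_t)_{t\ge1} \text{ such that } F(x)=\sum_{t\ge1}\alpha^{t-1}f(x_{t-1},x_t)\text{ is minimized.}\tag{1.1}$$

Here $x_0\in\mathbb R^n_+$ is given, $\alpha\in(0,1)$, and $f$ is a proper lower semicontinuous convex function with $\operatorname{dom}f\subset\mathbb R^{2n}_+$. As in [1, (5.15)], the decision space is $\ell^1_n(\alpha)=\{x:\sum\alpha^t|x_t|<\infty\}$, where $|\cdot|$ is the $\ell^1$-norm. Let $V$ be the infimal value.

Flåm and Wets [1], building on Grinold [2], [3], keep the first $T-1$ terms of (1.1) and replace the rest by

$$\frac{\alpha^{T-1}}{1-\alpha}f\big((1-\alpha)x_{T-1}+\alpha z,\,z\big)\qquad\text{or by}\qquad\frac{\alpha^{T-1}}{1-\alpha}f(x_{T-1},x_{T-1}).\tag{1.2}$$

In the first problem, $P_T$, the variable $z$ stands for the discounted average of the tail. In the second, $P^T$, the tail is stationary. Their values satisfy $V_T\le V\le V^T$, and [1] gives conditions under which both bounds converge to $V$ for fixed $\alpha$.

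Terminal criteria matter most when $\alpha$ is close to 1. There $V$ is typically of order $(1-\alpha)^{-1}$, and plain truncation needs a horizon at least of that order. So we ask whether the criteria (1.2) remove the dependence on $\alpha$ altogether:

$$\text{does }\ \sup_{0<\alpha<1}(V^T-V_T)\ \text{ tend to }0\text{ as }T\to\infty\,?\tag{1.3}$$

The error in (1.3) is absolute: it is not multiplied by $1-\alpha$. The answer depends on the following set.

**1.1 DEFINITION.** A complex number $\lambda\ne1$ of modulus 1 is a *resonance* of $f$ if the inclusion

$$(-p_{t-1},p_t)\in\partial f(x_{t-1},x_t),\qquad t\in\mathbb Z,\tag{1.4}$$

has a solution

$$x_t=z+\operatorname{Re}(\lambda^tu),\qquad p_t=\pi+\operatorname{Re}(\lambda^tq),\qquad\text{with } q\cdot\bar u\ne0.$$

Here $z,\pi\in\mathbb R^n$ and $u,q\in\mathbb C^n$, with $u,q$ real if $\lambda=-1$. We write $\mathcal R$ for the set of resonances.

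Thus stocks and prices must oscillate at the same frequency, with amplitudes that are not orthogonal. Adding a linear adjustment cost $a\cdot(z-y)$ to $f(y,z)$ does not change $\mathcal R$.

We prove three things. First, suppose that the domain is bounded and the assumptions of Section 3 hold. Then (1.3) holds for all such adjustment costs and all admissible initial states exactly when $\mathcal R$ is empty (Corollary 6.4). Neither smoothness nor uniqueness of the steady state is assumed. Second, under the same assumptions, $\mathcal R$ has at most $n$ elements, and terminal criteria built from these frequencies achieve any prescribed accuracy uniformly in $\alpha$ (Proposition 5.2 and Theorem 6.2). Third, suppose that $f$ is the restriction to $X\times X$ of a convex function with $L$-Lipschitz gradient, where $X$ is compact and convex with diameter $\Delta$. Then $V^T-V_T\le2L\Delta^2/(T-1)$ for every $\alpha$ (Theorem 7.1). In the nonsmooth case we obtain no rate in $T$.

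The criteria (1.2) are also known as the dual and primal equilibrium approximations. They are compared for fixed $\alpha$ by Grinold [4] and Walker [5]. We take the method of value losses from Gale [6], Brock [7] and McKenzie [8]. Undamped cycles on the von Neumann facet are a classical obstacle to turnpike theorems [8], but for (1.3) they matter only if prices resonate with them.

In model predictive control, performance bounds that depend jointly on horizon and discount factor are known under stabilizability and detectability conditions [9]; see also [10]. Results for economic costs typically use strict dissipativity with respect to a steady state or a periodic orbit [11], [12]. We impose no such strictness. Davini, Fathi, Iturriaga and Zavidovique [13] prove that the normalized value converges as $\alpha\to1$ for continuous costs on a compact space. They do not treat finite horizon approximates, but our passage to limits of discounted averages is in their spirit. Other ways of enriching bounds include cycles of Bellman inequalities [14] and expansions in basis functions [15].

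Section 2 gives examples and Section 3 the assumptions. The weighted approximates are introduced in Section 4. Resonances are studied in Section 5, and convergence is proved in Section 6. Sections 7 and 8 treat smooth problems and Bolza type problems.

## 2. SOME EXAMPLES

In each example $\operatorname{dom}f=X\times X$. We use centered coordinates. A translation moves $X$ into $\mathbb R^n_+$ without changing any of the values.

**a) Failure from above.** Let $X=[-1,1]$, $f(y,z)=|y+z|$ and $x_0=1$. The trajectory $x_t=(-1)^t$ shows that $V_T=V=0$. Every trajectory satisfies

$$1\le\sum_{t<T}|x_{t-1}+x_t|+|x_{T-1}|,\tag{2.1}$$

so $V^T\ge\alpha^{T-1}$.

**b) Failure from below.** Let $X=\{(u,v):v\ge0,\ |u|+v\le1\}$ and $x_0=(1,0)$. Let the cost of going from $(u,v)$ to $(u',v')$ be $|u+u'|-(v'-v)$. Since

$$v_t\le1-|u_t|\le\sum_{s\le t}|u_{s-1}+u_s|,$$

summation by parts gives $F\ge0$. Moving to $(0,1)$ and staying there costs 0, so $V=V^T=0$ for $T\ge2$.

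In $P_T$ take $x_t=((-1)^t,0)$ for $t<T$, and $z=(1+\alpha)^{-1}((-1)^T(1-\alpha),\,2\alpha)$. This gives $V_T\le-2\alpha^T/(1+\alpha)\le-\alpha^T$. Averaging the tail has removed the oscillation at no cost.

**c) Arbitrary frequencies.** Let $X$ be the Euclidean unit ball and $f(y,z)=\|z-Qy\|_2$, with $Q$ orthogonal. For small $x_0$ and $p_0$, the sequences $Q^tx_0$ and $Q^tp_0$ solve (1.4). Hence every eigenvalue of $Q$ other than 1 is a resonance.

## 3. ASSUMPTIONS

A path is *feasible* if $f$ is finite at each of its steps.

**3.1 ASSUMPTION. Controllability.** *There are a state $e$ with $f(e,e)<\infty$ and an integer $l\ge1$ such that any two states near $e$ can be joined by a feasible path of exactly $l$ steps. The initial state is admissible, meaning that $e$ can be reached from it.*

This holds if $(e,e)$ is interior to $\operatorname{dom}f$ and $e$ is reachable. The case $l>1$ allows for controllable linear dynamics.

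**3.2 ASSUMPTION. Growth of the value loss.** *There are vectors $z^\circ,p^\circ$, with $c=f(z^\circ,z^\circ)$ finite, such that the loss*

$$d(y,z):=f(y,z)-c-p^\circ\cdot(z-y)$$

*is nonnegative and its recession function satisfies*

$$(\operatorname{rc}d)(\beta z,z)>0\qquad\text{for all }\beta\in[0,1],\ z\in\mathbb R^n_+\setminus\{0\}.$$

This is Grinold's growth condition with $\alpha=1$, imposed on $d$ instead of $f$. It makes the set of *golden rules* $G=\{z:d(z,z)=0\}$ compact.

Assumption 3.2 follows from 3.1 if $\operatorname{dom}f$ is bounded or, more generally, if $f$ is superlinear. Indeed, averaging the steps of the paths in 3.1 shows that the convex function $\varphi(v)=\min_yf(y,y+v)$ is finite near 0. Take $p^\circ\in\partial\varphi(0)$ and let $z^\circ$ attain $\varphi(0)$.

The last assumption is used only for the upper approximates.

**3.3 ASSUMPTION. Attainability.** *Some golden rule can be reached from $e$.*

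All three assumptions hold if $\operatorname{dom}f=X\times X$, where $X$ is bounded, has interior points and contains $x_0$. They therefore hold in Section 2.

In Sections 3 to 6 we assume 3.1 and 3.2. Subtracting $c$ from $f$ shifts all values equally, so in proofs we take $c=0$. Write

$$A[v]=(1-\alpha)\sum_{t\ge1}\alpha^{t-1}v_t .$$

Since $\sum_{t\ge1}\alpha^{t-1}(v_t-v_{t-1})=A[v]-v_0$, we have

$$F(x)=\sum_{t\ge1}\alpha^{t-1}d(x_{t-1},x_t)+p^\circ\cdot(A[x]-x_0).\tag{3.1}$$

The *total loss* of a path is the undiscounted sum of its losses. A path of total loss 0 is *lossless*.

**3.4 LEMMA.** *For each $\beta_0\in[0,1]$ there are $r\in\mathbb R^n$ and $\kappa,C>0$ such that*

$$d(y,z)+C\ge\kappa|z|+r\cdot(y-\beta z)\tag{3.2}$$

*for all $y,z$ and all $\beta$ near $\beta_0$. Moreover, every trajectory with $\sup_td(x_{t-1},x_t)<\infty$ is bounded.*

PROOF. The function $\operatorname{rc}d$ is the support function of $\operatorname{dom}d^*$ [16, Theorem 13.3]. By Assumption 3.2 and separation, the convex set $\{\beta_0r+b:(r,b)\in\operatorname{dom}d^*\}$ meets the open positive orthant. The corresponding affine minorant of $d$ gives (3.2).

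Let $x$ have bounded losses. The case $\beta_0=0$ shows that $x$ grows at most exponentially. Now let $\beta_0\in(0,1]$ be the radius of convergence of $\sum\beta^t(1+|x_t|)$, and suppose that $\beta_0<1$. For $\beta$ slightly below $\beta_0$, put $S_s=\sum_{t\ge s}\beta^t(1+|x_t|)$. Multiply (3.2) at step $t$ by $\beta^t$ and sum over $t>s$. This gives

$$S_{s+1}\le C'\beta^s(1+|x_s|)=C'(S_s-S_{s+1}),$$

with $C'$ independent of $s$ and $\beta$. The radius is therefore at least $\beta(1+1/C')$, which is impossible for $\beta$ close to $\beta_0$. So $x$ grows subexponentially.

Finally use (3.2) with $\beta=1$, and put $a_t=r\cdot x_t$. For some $\kappa'\in(0,1)$ and $B>0$,

$$a_t-a_{t-1}\ge\kappa|x_t|-\kappa'B\ge\kappa'(|a_t|-B).$$

By induction $a_t\ge\min(a_0,-B)$. Also $(1-\kappa')(a_t-B)\ge a_{t-1}-B$, so a value above $B$ would force exponential growth. Thus $(a_t)$ is bounded, and the first inequality bounds $(x_t)$. □

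Choose $\rho>0$ so that Assumption 3.1 applies on the ball $|y-e|\le\rho$. Fix one $l$-step path for each ordered pair of vertices of this ball. Convex combinations of these paths will be called *short paths*. They join any two points of the ball, stay in a bounded set, and have total loss at most a constant $C_0$.

Let $m$ be a feasible path, and let $\theta\in(0,1)$ satisfy $(1-\theta)|m_t-e|\le\rho$ along it. For $\varepsilon\in[0,1]$ put $m^{[\varepsilon]}=(1-\varepsilon)m+\varepsilon e$.

**3.5 LEMMA.**

*(i) One can join $m_s^{[\varepsilon]}$ to $m_{s+l}^{[\theta\varepsilon]}$, and $m_s^{[\theta\varepsilon]}$ to $m_{s+l}^{[\varepsilon]}$, by paths of the form $(1-\varepsilon)m+\varepsilon\sigma$ with $\sigma$ short.*

*(ii) If $m$ is infinite and lossless, some trajectory $y$ starting from $m_s^{[\varepsilon]}$ at time $s$ has $y_t-m_t\to0$ and total loss at most $\varepsilon C_0/(1-\theta)$.*

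*(iii) There are $s_0\ge1$ and $C_1$ such that, for every $s\ge s_0$, every state within $\rho$ of $e$ can be reached from $x_0$ at time $s$ with total loss at most $C_1$.*

PROOF. We have $m^{[\theta\varepsilon]}=(1-\varepsilon)m+\varepsilon m^{[\theta]}$, and $m^{[\theta]}$ stays within $\rho$ of $e$. This gives (i), and iteration gives (ii).

For (iii), first go to $e$. Apply (i) with $m\equiv z^\circ$, moving $k$ times toward $z^\circ$ and then $k$ times back. This takes $2kl$ periods and loses at most $2C_0/(1-\theta)$. Wait at $e$ for fewer than $2l$ periods, and finish with a short path. □

By (ii), (iii) and (3.1), $V$ is bounded above uniformly in $\alpha$.

## 4. FINITE HORIZON APPROXIMATES

A *trigonometric polynomial* is a finite linear combination of sequences $(\lambda^t)_{t\in\mathbb Z}$ with $|\lambda|=1$. The numbers $\lambda$ that occur are its *frequencies*. Its *mean* is the coefficient at $\lambda=1$.

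**4.1 DEFINITION.** An *averaging system* $w$ is a finite family of nonnegative trigonometric polynomials $w_j$, with means $\mu_j>0$, such that $\sum_jw_j\equiv1$ and

$$\sum_j\mu_j^{-1}w_j(t)w_j(s)=K(t-s)\tag{4.1}$$

depends only on $t-s$. We write $\Lambda(w)$ for the set of frequencies of the $w_j$, and $K(t)=\sum_\lambda k_\lambda\lambda^t$.

The kernel $K$ is nonnegative and even, and has mean 1. Hence $k_1=1$ and every $k_\lambda$ lies in $[-1,1]$. The *trivial system* consists of the single weight 1.

Put $b_j=\sum_{t\ge T}\alpha^{t-1}w_j(t)>0$. Both approximates have the objective

$$\sum_{t<T}\alpha^{t-1}f(x_{t-1},x_t)+\sum_jb_jf(Y_j,Z_j).\tag{4.2}$$

*Approximates from below.* For $x\in\ell^1_n(\alpha)$, let $F_{T,w}(x)$ be (4.2) with

$$(Y_j,Z_j)=b_j^{-1}\sum_{t\ge T}\alpha^{t-1}w_j(t)(x_{t-1},x_t).$$

Problem $P_{T,w}$ is to minimize $F_{T,w}$, and its value is $V_{T,w}$. No sign constraint is put on the individual terms of the tail. The tail enters only through the sums $\sum_{t\ge T}(\alpha\lambda)^tx_t$, $\lambda\in\Lambda(w)$, which are arbitrary apart from conjugate symmetry. So this is a convex program in $n(T-1+\#\Lambda(w))$ real variables.

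*Approximates from above.* Problem $P^{T,w}$ is to minimize (4.2) subject to

$$(x_{t-1},x_t)=\sum_jw_j(t)(Y_j,Z_j)\qquad\text{for all }t\ge T.$$

Its value is $V^{T,w}$. Comparing coefficients reduces these constraints to finitely many linear equations in $x_{T-1}$ and the $(Y_j,Z_j)$.

For the trivial system the two problems are $P_T$ and $P^T$, and we drop $w$ from the notation. Jensen's inequality gives $F_T\le F_{T,w}\le F_{T+1,w}\le F$, and

$$V_T\le V_{T,w}\le V_{T+1,w}\le V\le V^{T+1,w}\le V^{T,w}\le V^T.\tag{4.3}$$

Define $D_{T,w}$ like $F_{T,w}$, with $d$ in place of $f$. As in (3.1),

$$F_{T,w}(x)=D_{T,w}(x)+p^\circ\cdot(A[x]-x_0).\tag{4.4}$$

**4.2 PROPOSITION.** *For $\alpha$ near 1, $V_{T,w}$ is finite. For such $\alpha$, an inequality $F_{T,w}(x)\le B$ gives bounds on $A[x]$, on $D_{T,w}(x)$, and on each $x_t$ with $t<T$. These bounds do not depend on $\alpha$ or $T$; the last may depend on $t$.*

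PROOF. Apply (3.2) with $\beta_0=1$ and $\beta=\alpha$. For $\alpha$ near 1,

$$(1-\alpha)F_{T,w}(x)\ge f\big((1-\alpha)x_0+\alpha A[x],A[x]\big)\ge\tfrac\kappa2|A[x]|-C'.$$

This bounds $V_{T,w}$ below and bounds $A[x]$. Then (4.4) bounds $D_{T,w}(x)$, whose terms are nonnegative. Finally, (3.2) with $\beta=0$ bounds $x_1,x_2,\dots$ in turn. □

## 5. RESONANCES

Write $\tilde y=y-z^\circ$, and define the *dual loss*

$$d^\#(p,p')=\sup_{y,z}\,[\,p'\cdot\tilde z-p\cdot\tilde y-d(y,z)\,].$$

It is nonnegative, convex and lower semicontinuous. We have

$$p'\cdot\tilde z-p\cdot\tilde y\le d(y,z)+d^\#(p,p'),\tag{5.1}$$

with equality exactly when $(-p,p')\in\partial d(y,z)$. A price sequence is *lossless* if $d^\#(p_{t-1},p_t)=0$ for all $t$. Since $f$ and $d$ have the same resonances, we work with $d$.

**5.1 LEMMA.** *Real trigonometric polynomials $x$ and $p$ solve (1.4) for $d$ if and only if both are lossless. In that case $p_{t+a}\cdot\tilde x_{t+b}$ is independent of $t$ for all integers $a,b$.*

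PROOF. By (5.1), the sequence $p_t\cdot\tilde x_t$ is nondecreasing if (1.4) holds, and nonincreasing if $x$ and $p$ are lossless. A monotone trigonometric polynomial is constant. In either case, therefore, all terms of (5.1) vanish. The last assertion follows because shifts of lossless sequences are lossless. □

Define the *defect* of an averaging system by

$$\delta(w)=\sum_{\lambda\in\mathcal R}(1-k_\lambda).$$

**5.2 PROPOSITION.**

*(i) $\mathcal R$ has at most $n$ elements.*

*(ii) $\mathcal R$ is empty if $f$ is strictly convex on its domain, or is differentiable at $(z^\circ,z^\circ)$.*

*(iii) For $N=1,2,\dots$ there are averaging systems with $O(N^{n/2})$ weights and defect $O(1/N)$. If all resonances are $h$-th roots of unity, the indicators of the residue classes modulo $h$ form a system of defect 0.*

PROOF. (i) Let $\lambda_i$ be distinct resonances, with solutions $x^i,p^i$ and amplitudes $u_i,q_i$. The sequence $\lambda_i^tq_i$ is a complex linear combination of shifts of $p^i$. Likewise $\lambda_j^tu_j$ is a combination of shifts of $\tilde x^j$. By Lemma 5.1, $(\lambda_i\bar\lambda_j)^t\,q_i\cdot\bar u_j$ is constant in $t$. Hence $q_i\cdot\bar u_j=0$ for $i\ne j$, while $q_i\cdot\bar u_i\ne0$. So the $u_i$ are linearly independent.

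(ii) In the first case $d$ has a single zero, so $u=0$. In the second, $d^\#(p,p')=0$ means $(-p,p')\in\partial d(z^\circ,z^\circ)=\{0\}$, so $q=0$.

(iii) The group generated by $\mathcal R$ is the product of the $h$-th roots of unity, for some $h$, and a free abelian group with generators $e^{2\pi i\omega_1},\dots,e^{2\pi i\omega_r}$. The numbers $1,\omega_1,\dots,\omega_r$ are rationally independent. Since $\mathcal R$ is closed under conjugation, $r\le n/2$.

Let $\Phi_N(\tau)=\sum_{|a|<N}(1-|a|/N)e^{2\pi ia\tau}\ge0$ be Fejér's kernel. Take the weights

$$w_j(t)=\mathbf 1[t\equiv j_0\bmod h]\prod_{\nu=1}^r\frac1{2N}\Phi_N\Big(t\omega_\nu-\frac{j_\nu}{2N}\Big),\qquad0\le j_0<h,\quad0\le j_\nu<2N.$$

By rational independence, each has mean $1/(h(2N)^r)$. Summing over $j$ shows that $\sum w_j\equiv1$ and that (4.1) holds with

$$K(t)=h\,\mathbf 1[h\mid t]\prod_{\nu=1}^r\sum_{|a|<N}(1-|a|/N)^2e^{2\pi iat\omega_\nu}.$$

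Thus $k_\lambda=1-O(1/N)$ for each $\lambda\in\mathcal R$. The residue classes alone give $K(t)=h\mathbf 1[h\mid t]$, for which $k_\lambda=1$ at every $h$-th root of unity. □

We next need a way to average arbitrary bounded sequences. Consider the shift-invariant means on $\ell^\infty(\mathbb Z)$ that vanish on sequences tending to 0 at $+\infty$. They correspond to the invariant Radon probability measures on a compact invariant subset $\Omega$ of the Stone–Čech compactification of $\mathbb Z$. By the Krein–Milman theorem there is an extreme one, which we fix and call $M$. Being extreme, it is ergodic. Sequences defined only for large $t$ are extended by zero.

Let $g\ge0$ be convex and lower semicontinuous, and let $v$ be bounded with $g(v_t)\to0$. Testing affine minorants of $g$ shows that

$$g\big(M[\chi v]/M[\chi]\big)=0\qquad\text{for bounded }\chi\ge0\text{ with }M[\chi]>0.\tag{5.2}$$

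The next lemma shows that asymptotically lossless stocks and prices can be correlated only through their means and through resonances. The sequences need not be almost periodic.

**5.3 LEMMA.** *Let $x$ and $p$ be bounded, with $d(x_{t-1},x_t)\to0$ and $d^\#(p_{t-1},p_t)\to0$. Put*

$$c_\lambda=M[\lambda^{-t}p_t]\cdot M[\lambda^t\tilde x_t].$$

*Then $c_\lambda=0$ unless $\lambda\in\mathcal R\cup\{1\}$, and*

$$M[p\cdot\tilde x]=\sum_\lambda c_\lambda .$$

*For $\lambda\ne1$ we have $|c_\lambda|\le C_f:=C_0\rho^{-1}\max_{z\in G}|z|$.*

PROOF. The shift $U$ is unitary on $L^2(M;\mathbb C^n)$. Let $H_x$ and $H_p$ be the closed spans of all shifts of $\tilde x$ and of $p$.

Put $\phi_t=p_{t+a}\cdot\tilde x_{t+b}$. By (5.1), $\phi_t-\phi_{t-1}\le o(1)$. This difference has mean 0, so $M|\phi_t-\phi_{t-1}|=0$. By ergodicity, $\phi$ is constant almost everywhere on $\Omega$. Sesquilinearity and continuity now give

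$$p'\cdot\overline{x'}=\langle p',x'\rangle\quad\text{a.e., for all }p'\in H_p,\ x'\in H_x.$$

Evaluating at a suitable point of $\Omega$, we see that every finite matrix $(\langle p^i,x^j\rangle)$ with $p^i\in H_p$ and $x^j\in H_x$ has rank at most $n$.

Let $Q$ be the orthogonal projection onto $H_x$. Taking $x^j=Qp^j$ shows that $\dim QH_p\le n$. Since $Q$ commutes with $U$, the space $QH_p$ is invariant under $U$. So $Qp$ is a finite sum of eigenvectors. By ergodicity, the projection onto the $\lambda$-eigenspace of $U$ is $(E_\lambda v)_t=\lambda^tM_s[\lambda^{-s}v_s]$. It also commutes with $Q$. Therefore

$$\langle p,\tilde x\rangle=\langle Qp,\tilde x\rangle=\sum_\lambda\langle E_\lambda Qp,\tilde x\rangle=\sum_\lambda\langle E_\lambda p,\tilde x\rangle=\sum_\lambda c_\lambda .$$

Now let $\lambda\ne1$, $u=M[\lambda^{-s}x_s]$ and $q=M[\lambda^{-s}p_s]$, so that $c_\lambda=q\cdot\bar u$. For each $t$, apply (5.2) to the steps of $x$ and of $p$, with $\chi_s=1+\operatorname{Re}\lambda^{t-s}$. It shows that the sequences $M[x]+\operatorname{Re}(\lambda^tu)$ and $M[p]+\operatorname{Re}(\lambda^tq)$ are lossless. By Lemma 5.1, $c_\lambda\ne0$ implies $\lambda\in\mathcal R$.

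It remains to bound $c_\lambda$. Since $x_t\ge0$, we have $|u|\le|M[x]|$, and $M[x]\in G$ by (5.2). Next choose $v$ with $|v|\le\rho$ and $p_t\cdot v=\rho\|p_t\|_\infty$. Summing (5.1) along a short path from $e$ to $e+v$ gives

$$\rho\|p_t\|_\infty+(p_t-p_{t-l})\cdot\tilde e\le C_0+o(1).$$

Applying $M$ yields $\|q\|_\infty\le C_0/\rho$. □

## 6. UNIFORM CONVERGENCE OF FINITE HORIZON APPROXIMATES

We first use prices to bound the cost of passing from one trajectory to another. Write $D(x)$ for the total loss of $x$, and $D_{\le s}(x)$ for its loss up to time $s$.

**6.1 LEMMA.** *Let $x$ be a bounded trajectory from $x_0$ with $D(x)<\infty$, and let $m$ be bounded and lossless. Put*

$$\eta=\inf\{D(y):y_0=x_0,\ y_t-m_t\to0\}.$$

*Then $\eta$ is finite, and there is a bounded sequence $(p_s)_{s\ge s_0}$ with $\sum_{s>s_0}d^\#(p_{s-1},p_s)<\infty$ such that*

$$\eta\le D(x)+p_s\cdot(m_s-x_s)\qquad\text{for all }s\ge s_0.\tag{6.1}$$

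PROOF. Let $v=(v_t)$ be a finitely supported sequence of jumps, with $v_t=0$ for $t<s_0$. Let $\Psi(v)$ be the infimum of $\sum_{t\ge1}d(y_t,z_t)$ over all chains satisfying

$$y_1=x_0,\qquad y_{t+1}=z_t+v_t,\qquad z_t-m_t\to0.$$

Then $\Psi$ is convex and nonnegative, and $\Psi(0)=\eta$.

Suppose that $v$ consists of a single jump at time $s$, of norm at most $\rho$. Go to $e$ at time $s$ by Lemma 3.5(iii), make the jump, return to $e$ by a short path, and approach $m$ by Lemma 3.5(ii). This bounds $\Psi(v)$ independently of $s$. By convexity, $\Psi$ is bounded on the ball $\sum|v_t|\le\rho$. It therefore has a continuous subgradient at 0. That is, some bounded sequence $p$ satisfies

$$\eta\le\Psi(v)+\sum_tp_t\cdot v_t\qquad\text{for all }v.$$

The chain that follows $x$ up to time $s$ and then jumps onto $m$ gives (6.1).

Now follow $x$ up to time $s_0$, use arbitrary pairs $(y_t,z_t)$ for $s_0<t\le s$, and then jump onto $m$. Minimizing over these pairs gives

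$$\eta\le D(x)-p_{s_0}\cdot\tilde x_{s_0}+p_s\cdot\tilde m_s-\sum_{s_0<t\le s}d^\#(p_{t-1},p_t).$$

Hence the last sum is bounded in $s$. □

**6.2 THEOREM. Uniform convergence.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $w$ be an averaging system. Then:*

*(i) $\displaystyle\limsup_{T\to\infty,\ \alpha\to1}(V-V_{T,w})\le C_f\,\delta(w)$.*

*(ii) If Assumption 3.3 also holds, then $\displaystyle\limsup_{T\to\infty,\ \alpha\to1}(V^{T,w}-V_{T,w})\le C_f\,\delta(w)$.*

*(iii) If the golden rule is unique, then $\displaystyle\limsup_{T\to\infty,\ \alpha\to1}(V-V_T)=0$, whether or not there are resonances.*

*In these limits $T$ and $\alpha$ vary independently. If $\operatorname{dom}f$ is bounded, each upper limit may be replaced by $\lim_{T\to\infty}\sup_{0<\alpha<1}$.*

PROOF. Take any sequences $T_k\to\infty$ and $\alpha_k\to1$. It suffices to prove the bounds along a subsequence. Let $x^k$ be $1/k$-optimal for $P_{T_k,w}$ at the discount factor $\alpha_k$. Expressions involving $x^k$ are always evaluated at $\alpha_k$.

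*Step 1. The limit of the initial segments.* Since $V$ is bounded above, Proposition 4.2 applies to the $x^k$. Along a subsequence, $A[x^k]\to\zeta$, $D_{T_k,w}(x^k)\to D_\infty$, and $x^k_t\to x_t$ for every $t$. By (4.4),

$$\lim_kV_{T_k,w}=D_\infty+p^\circ\cdot(\zeta-x_0).\tag{6.2}$$

Lower semicontinuity gives $D(x)\le D_\infty<\infty$. By Lemma 3.4, $x$ is bounded.

*Step 2. The limit of the averages.* Put

$$(Y_j^k,Z_j^k)=A[w_j(t)(x^k_{t-1},x^k_t)]\,/\,A[w_j].$$

We have $A[w_j]\to\mu_j$. Since $0\le D_{1,w}\le D_{T_k,w}$,

$$\sum_jA[w_j]\,d(Y^k_j,Z^k_j)=(1-\alpha_k)D_{1,w}(x^k)\to0.$$

The pairs $(Y^k_j,Z^k_j)$ lie in $\operatorname{dom}f$, so they are nonnegative. Their sum with the weights $A[w_j]$ is bounded. We may therefore assume that they converge to pairs $(Y_j,Z_j)$, and then $d(Y_j,Z_j)=0$.

Set $m_t=\sum_jw_j(t)Z_j$. By (4.1), $m_t=\lim_kA_s[K(t-s)x^k_s]$, where the subscript marks the summation variable. Likewise

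$$\sum_jw_j(t+1)Y_j=\lim_k\big\{(1-\alpha_k)K(t)x_0+\alpha_kA_s[K(t-s)x^k_s]\big\}=m_t.$$

Thus

$$(m_{t-1},m_t)=\sum_jw_j(t)(Y_j,Z_j).\tag{6.3}$$

So $m$ is a lossless trigonometric polynomial, and its mean is $\sum\mu_jZ_j=\zeta$.

Apply Lemma 6.1 to $x$ and $m$. If $y_t-m_t\to0$, then $A[y]\to\zeta$ as $\alpha\to1$. Hence, by (3.1),

$$\limsup_{\alpha\to1}V\le\eta+p^\circ\cdot(\zeta-x_0).\tag{6.4}$$

Applying $M$ to (6.1) gives

$$\eta\le D(x)+M[p\cdot\tilde m]-M[p\cdot\tilde x].\tag{6.5}$$

*Step 3. Averaged prices bound $D_\infty$ from below.* Put

$$(a_j,a_j')=\mu_j^{-1}M[w_j(t)(p_{t-1},p_t)].$$

By (5.2), $d^\#(a_j,a_j')=0$. Define $\pi_t=M_s[K(t-s)p_s]$. Then (4.1) gives

$$\sum_jw_j(t)(a_j,a'_j)=(\pi_{t-1},\pi_t).$$

Fix $s$ and let $T_k>s$. Apply (5.1), with the prices $(a_j,a_j')$, to the $j$-th terminal term of $D_{s+1,w}(x^k)$. The terminal terms then add up to at least

$$\sum_{t>s}\alpha_k^{t-1}(\pi_t\cdot\tilde x^k_t-\pi_{t-1}\cdot\tilde x^k_{t-1})=-\alpha_k^s\,\pi_s\cdot\tilde x^k_s+(1-\alpha_k)\sum_{t>s}\alpha_k^{t-1}\pi_t\cdot\tilde x^k_t.$$

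As $k\to\infty$, the last term has the same limit as $A[\pi\cdot\tilde x^k]$. That limit is

$$\sum_j\mu_j\,a_j'\cdot\tilde Z_j=M[p\cdot\tilde m].$$

Since $D_{T_k,w}\ge D_{s+1,w}$, we obtain

$$D_\infty\ge D_{\le s}(x)-\pi_s\cdot\tilde x_s+M[p\cdot\tilde m].$$

Apply $M$ in the variable $s$ and compare with (6.5). In the notation of Lemma 5.3, $M[\pi\cdot\tilde x]=\sum_\lambda k_\lambda c_\lambda$. That lemma and $k_1=1$ therefore give

$$\eta-D_\infty\le M[\pi\cdot\tilde x]-M[p\cdot\tilde x]=\sum_{\lambda\in\mathcal R}(k_\lambda-1)c_\lambda\le C_f\,\delta(w).$$

Together with (6.2) and (6.4), this yields

$$\limsup_{\alpha\to1}V\le\lim_kV_{T_k,w}+C_f\,\delta(w),\tag{6.6}$$

which proves (i).

*Step 4. The upper approximates.* Let $z^*\in G$ be reachable from $e$, and fix $\varepsilon\in(0,1)$. Choose a trajectory $y$ from $x_0$ with $D(y)\le\eta+\varepsilon$ and $y_t-m_t\to0$. For large $s$, the state

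$$e'=e-\varepsilon^{-1}(1-\varepsilon)(y_s-m_s)$$

lies within $\rho$ of $e$. Let $y'$ reach $e'$ at time $s$, as in Lemma 3.5(iii).

Follow $(1-\varepsilon)y+\varepsilon y'$ up to time $s$, arriving at $(1-\varepsilon)m_s+\varepsilon e$. Continue with $(1-\varepsilon)m+\varepsilon y''$, where $y''$ goes from $e$ to $z^*$ by a fixed path and then stays there. The resulting trajectory has total loss at most $\eta+O(\varepsilon)$. Its discounted average tends to $(1-\varepsilon)\zeta+\varepsilon z^*$.

By (6.3), this trajectory is feasible for $P^{T,w}$ for all large $T$, with the zero-loss pairs $(1-\varepsilon)(Y_j,Z_j)+\varepsilon(z^*,z^*)$. Letting $\varepsilon\to0$, we see that the right side of (6.4) also bounds $\limsup_kV^{T_k,w}$. This proves (ii).

*Step 5. A unique golden rule.* Use the trivial system. Then $m\equiv\zeta$, so $\zeta=z^\circ$. By Jensen's inequality,

$$d\big((1-\alpha)x_0+\alpha A[x],A[x]\big)\le(1-\alpha)D(x).$$

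Hence $A[x]\to z^\circ$ as $\alpha\to1$. By (3.1), $F(x)\to D(x)+p^\circ\cdot(z^\circ-x_0)$, which does not exceed (6.2). This proves (iii).

*Step 6. Bounded domain.* By (4.3), it remains to show that $V^T-V_T\to0$ uniformly for $\alpha\le\alpha_0$, whenever $\alpha_0<1$. For this step, add a constant so that $f\ge0$. One value of $\theta$ now serves in Lemma 3.5 for all feasible paths. Let $x^e$ be a trajectory that reaches $e$ at time $s_0$ and stays there. Let $B$ bound $f$ on the steps of $x^e$ and of the short paths.

Let $x$ be feasible for $P_T$, and let $s\ge s_0$ and $s+kl\le T-1$. Follow $(1-\theta^k)x+\theta^kx^e$ up to time $s$. Reach $e$ by $k$ applications of Lemma 3.5(i) with $m=x$, and stay there. By convexity, the cost is at most $F_T(x)+B(\theta^k+\alpha^s)/(1-\alpha)$. Hence

$$V^T-V_T\le\frac{B(\theta^k+\alpha_0^s)}{1-\alpha_0}.$$

Both $k$ and $s$ can tend to infinity with $T$. □

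Taking $\alpha_k$ along which $V$ tends to its lower limit in (6.6), and then letting $\delta(w)\to0$, gives a by-product. Under Assumptions 3.1 and 3.2, *$V-c/(1-\alpha)$ has a finite limit as $\alpha\to1$.* This is a counterpart of the result of [13] for convex problems with constrained transitions and possibly unbounded states.

We now show that an averaging system cannot omit any resonance.

**6.3 THEOREM. Necessity.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\lambda\in\mathcal R$. There are a vector $a$, an admissible initial state and a number $\gamma>0$ such that, for the cost $f(y,z)+a\cdot(z-y)$,*

$$\liminf_{\alpha\to1}(V^{T,w}-V)\ge\gamma$$

*for every $T$ and every averaging system with $\lambda\notin\Lambda(w)$.*

PROOF. By Lemma 5.1 there are a lossless trajectory $m_t=\zeta+\operatorname{Re}(\lambda^tu)$ and lossless prices $\pi+p_t$, where $p_t=\operatorname{Re}(\lambda^tq)$ and $q\cdot\bar u\ne0$. By (5.2), the constant price $\pi$ is lossless too. So Lemma 5.1 shows that $\pi\cdot m_t=\pi\cdot\zeta$, and that $p_{t+b}\cdot\tilde m_t$ is constant in $t$.

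Taking means, the latter constant is a positive multiple of $\operatorname{Re}(\lambda^bq\cdot\bar u)$. As a function of $b$, this has mean zero and does not vanish identically. After shifting $p$, we may thus assume that $-p_0\cdot\tilde m_0=3\gamma>0$.

Take $a=-p^\circ-\pi$. The new cost is $d(y,z)-\pi\cdot(z-y)$, and it satisfies Assumption 3.2 with the same loss $d$. Take $x_0=m_0^{[\varepsilon]}$ with $\varepsilon=\theta^k$. This state is admissible by Lemma 3.5(i). By Lemma 3.5(ii),

$$\limsup_{\alpha\to1}V\le\frac{\varepsilon C_0}{1-\theta}-\pi\cdot(m_0-x_0).$$

Fix $k$ so large that the right side is at most $\gamma$ and $-p_0\cdot\tilde x_0\ge2\gamma$. By (5.1), every trajectory $y$ then satisfies

$$F(y)\ge\sum_{t\ge1}\alpha^{t-1}(p_t\cdot\tilde y_t-p_{t-1}\cdot\tilde y_{t-1})\ge2\gamma+A[p\cdot\tilde y].$$

Fix $T$ and $w$. Along a sequence $\alpha\to1$, consider feasible solutions $y$ of $P^{T,w}$ whose objective values are bounded above. These values are at least $F(y)\ge F_{T,w}(y)$. So Proposition 4.2 bounds $y_1,\dots,y_{T-1}$ and $A[y]$. The $Z_j$ are nonnegative, $(1-\alpha)\sum b_jZ_j\le A[y]$, and $(1-\alpha)b_j\to\mu_j$. Hence the $Z_j$ are bounded as well.

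Since $\Lambda(w)$ is closed under conjugation, neither $\lambda$ nor $\bar\lambda$ is a frequency of any $w_j$. Therefore $A[p\cdot\tilde y]\to0$, and $\liminf_{\alpha\to1}V^{T,w}\ge2\gamma$. □

Theorems 6.2 and 6.3, with Proposition 5.2, answer question (1.3).

**6.4 COROLLARY.** *Suppose that $\operatorname{dom}f$ is bounded and that Assumptions 3.1 and 3.3 hold. The following are equivalent:*

*(i) $f$ has no resonance.*

*(ii) $\sup_{0<\alpha<1}(V^T-V_T)\to0$ for every admissible initial state and every cost $f(y,z)+a\cdot(z-y)$, $a\in\mathbb R^n$.*

*Whether or not these conditions hold, for each $\varepsilon>0$ there are an averaging system $w$ and a horizon $T$ such that*

$$V^{T,w}-V_{T,w}\le\varepsilon\qquad\text{for all }\alpha\in(0,1).$$

## 7. SMOOTH PROBLEMS

For smooth costs a direct argument gives the rate. Its final recursion is the one familiar from the Frank–Wolfe method [17]. In this section norms are Euclidean, and the assumptions of Section 3 are not needed.

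**7.1 THEOREM.** *Let $X$ be a compact convex set of diameter $\Delta$ that contains $x_0$. Let $f_0$ be convex on $\mathbb R^{2n}$ with $L$-Lipschitz gradient, and let $f=f_0$ on $X\times X$ and $f=+\infty$ elsewhere. For all $\alpha\in(0,1)$ and $T\ge2$,*

$$V^T-V_T\le\frac{2L\Delta^2}{\alpha^{-1}+\alpha^{-2}+\dots+\alpha^{-(T-1)}}\le\frac{2L\Delta^2}{T-1}.$$

*A single one-dimensional problem attains at least $1/32$ of the first bound, for all $\alpha$ and $T$.*

PROOF. We may assume $L,\Delta>0$. Write $S$ for the first denominator. Let $(x_1,\dots,x_{T-1},z_T)$ solve $P_T$, and set $x_t=z_T$ for $t\ge T$. Define $z_s=(1-\alpha)x_s+\alpha z_{s+1}$ for $s=T-1,\dots,0$. For $1\le s\le T$,

$$F_s(x)=\sum_{t<s}\alpha^{t-1}f(x_{t-1},x_t)+\frac{\alpha^{s-1}}{1-\alpha}f(z_{s-1},z_s)\le V_T.$$

For $1\le s<T$, let $y^s$ agree with $x$ before time $s$ and equal $z_s$ from time $s$ on. Let $y$ minimize $F$ over the convex hull of these trajectories. It is feasible for $P^T$, so it suffices to bound $g=F(y)-V_T$. We may assume $g>0$. Put

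$$\xi_t=\nabla f_0(y_{t-1},y_t),\qquad\Xi_s=(1-\alpha)\sum_{t\ge s}\alpha^{t-s}\xi_t,\qquad J_s=\sum_{t\ge s}\alpha^{t-1}\big[f_0^*(\xi_t)-f_0^*(\Xi_s)\big].$$

Then $J_s\ge0$ by convexity. Also $J_T=0$, because $\xi_t$ is constant for $t\ge T$.

The first order condition for $y$ in the direction of $y^s$ reads

$$F(y)\le\sum_{t\ge1}\alpha^{t-1}\big[\xi_t\cdot(y^s_{t-1},y^s_t)-f_0^*(\xi_t)\big].$$

Since $z_{s-1}-z_s=(1-\alpha)(x_{s-1}-z_s)$, the terms with $t\ge s$ add up to

$$\frac{\alpha^{s-1}}{1-\alpha}\big[\Xi_s\cdot(z_{s-1},z_s)-f_0^*(\Xi_s)\big]-J_s+\alpha^{s-1}(\xi_s-\Xi_s)\cdot(x_{s-1}-z_s,\,0).$$

Apply Fenchel's inequality to this bracket and to the terms with $t<s$. Using $F_s(x)\le V_T$ and $\xi_s-\Xi_s=\alpha(\xi_s-\Xi_{s+1})$, we get

$$g_s:=g+J_s\le\alpha^s\Delta\,\|\xi_s-\Xi_{s+1}\|.$$

The function $f_0^*$ is strongly convex with modulus $1/L$ [18, Proposition 12.60]. Hence, with $g_T=g$,

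$$\begin{aligned}g_s-g_{s+1}&=\frac{\alpha^{s-1}}{1-\alpha}\big[(1-\alpha)f_0^*(\xi_s)+\alpha f_0^*(\Xi_{s+1})-f_0^*(\Xi_s)\big]\\&\ge\frac{\alpha^s}{2L}\|\xi_s-\Xi_{s+1}\|^2\ \ge\ \frac{\alpha^{-s}g_s^2}{2L\Delta^2}.\end{aligned}$$

It follows that $1/g_{s+1}-1/g_s\ge\alpha^{-s}/(2L\Delta^2)$. Summing over $s=1,\dots,T-1$ gives $g\le2L\Delta^2/S$.

For sharpness, modify Example 2a by taking $f_0(y,z)=(y+z)^2$. Then $2L\Delta^2=32$ and $V_T=0$. By (2.1) and the Cauchy–Schwarz inequality,

$$1\le V^T\Big(\sum_{t=1}^{T-1}\alpha^{1-t}+\tfrac14(1-\alpha)\alpha^{1-T}\Big)\le V^TS.\qquad\square$$

## 8. BOLZA TYPE PROBLEMS

Let $f(y,z)=\mathcal L(y,z-y)$, as in [1, Section 7], and write $\Delta x_t=x_t-x_{t-1}$. The inclusion (1.4) becomes

$$(\Delta p_t,p_t)\in\partial\mathcal L(x_{t-1},\Delta x_t).$$

When the cost of holding a stock is separate from the cost of adjusting it, resonance cannot occur, even if both costs are polyhedral.

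**8.1 PROPOSITION.** *Let $\mathcal L(y,v)=\varphi(y)+\psi(v)$, with $\varphi$ and $\psi$ proper, convex and lower semicontinuous. Under Assumptions 3.1 and 3.2, $\mathcal R$ is empty. If moreover $\operatorname{dom}f$ is bounded and Assumption 3.3 holds, then $\sup_{0<\alpha<1}(V^T-V_T)\to0$.*

PROOF. Let $x,p$ solve (1.4) and have the form given in Definition 1.1. By Lemma 5.1, every shift of $p$ also solves (1.4) together with $x$. Thus $p_a\in\partial\psi(\Delta x_t)$ for all integers $a,t$. The subgradient inequalities at $\Delta x_s$ and $\Delta x_t$ give

$$p_a\cdot(\Delta x_s-\Delta x_t)=\psi(\Delta x_s)-\psi(\Delta x_t).$$

The right side does not depend on $a$. So every difference $p_a-p_b$ is orthogonal to every difference $\Delta x_s-\Delta x_t$. Since $\lambda\ne1$, the complex spans of these two families contain $q$ and $\bar u$ respectively. Hence $q\cdot\bar u=0$. The last assertion follows from Corollary 6.4. □

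## REFERENCES

[1] Flåm, S.D., Wets, R.J.-B. "Existence results and finite horizon approximates for infinite horizon optimization problems", IIASA Collaborative Paper CP-84-39, 1984.

[2] Grinold, R.C. "Finite horizon approximations of infinite horizon linear programs", Mathematical Programming, 12 (1977), 1-17.

[3] Grinold, R.C. "Convex infinite horizon programs", Mathematical Programming, 25 (1983), 64-82.

[4] Grinold, R.C. "Model building techniques for the correction of end effects in multistage convex programs", Operations Research, 31 (1983), 407-431.

[5] Walker, S.C. "Evaluating end effects for linear and integer programs using infinite-horizon linear programming", Dissertation, Naval Postgraduate School, Monterey, 1995.

[6] Gale, D. "On optimal development in a multi-sector economy", Review of Economic Studies, 34 (1967), 1-18.

[7] Brock, W.A. "On existence of weakly maximal programmes in a multi-sector economy", Review of Economic Studies, 37 (1970), 275-280.

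[8] McKenzie, L.W. "Optimal economic growth, turnpike theorems and comparative dynamics", in Handbook of Mathematical Economics III, North-Holland, 1986, 1281-1355.

[9] Granzotto, M., Postoyan, R., Buşoniu, L., Nešić, D., Daafouz, J. "Finite-horizon discounted optimal control: stability and performance", IEEE Transactions on Automatic Control, 66 (2021), 550-565.

[10] Moldenhauer, R.H., Worthmann, K., Postoyan, R., Nešić, D., Granzotto, M. "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality", arXiv:2604.08521.

[11] Grüne, L. "Dissipativity and optimal control", arXiv:2101.12606.

[12] Schwenkel, L., Hadorn, A., Müller, M.A., Allgöwer, F. "Linearly discounted economic MPC without terminal conditions for periodic optimal operation", arXiv:2205.03118.

[13] Davini, A., Fathi, A., Iturriaga, R., Zavidovique, M. "Convergence of the solutions of the discounted equation: the discrete case", Mathematische Zeitschrift, 284 (2016), 1021-1034.

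[14] Wang, Y., O'Donoghue, B., Boyd, S. "Approximate dynamic programming via iterated Bellman inequalities", International Journal of Robust and Nonlinear Control, 25 (2015), 1472-1496.

[15] Muehlebach, M., D'Andrea, R. "Approximation of continuous-time infinite-horizon optimal control problems arising in model predictive control – supplementary notes", arXiv:1608.08823.

[16] Rockafellar, R.T. "Convex Analysis", Princeton University Press, Princeton, 1970.

[17] Frank, M., Wolfe, P. "An algorithm for quadratic programming", Naval Research Logistics Quarterly, 3 (1956), 95-110.

[18] Rockafellar, R.T., Wets, R.J.-B. "Variational Analysis", Springer, Berlin, 1998.
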